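# The Price of Revealing the Seed on the Separation-Utility Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu characterized the Pareto frontier between utility $I(U;Y)$ and separation violation $I(U;Z\mid Y)$ for predictors that reveal their random seed. We ask what revealing the seed costs, and how much of the seed must stay secret to avoid that cost. With $K$ labels, $m$ groups and $s$ secret bits, we prove that the worst-case extra violation at unchanged utility is $(1+o(1))\log R$ as $R=\min\{m,\lceil \log K/(s+1)\rceil\}$ grows. A fully revealed seed can therefore cost about $\log\log K$ bits. When $s\sim\sigma\log K$ and $1/\sigma$ is not an integer, the price converges to exactly $\log\min\{m,\lceil1/\sigma\rceil\}$. The loss can be total: there are distributions on which a secret seed gives perfect separation and almost full utility, while the revealed frontier is almost a straight line through the origin. The lower bounds apply to every predictor. The upper bounds follow from an extension of the strong functional representation lemma to samplers with a short secret.

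## 1 Introduction

Fair decision rules are often randomized [7]. An institution that uses such a rule may be asked to publish its seed, so that each decision can be replayed and checked. Anyone who sees the seed, however, may learn more from a decision than the designer intended.

We study this tension for **separation**, the requirement $\hat Y\perp Z\mid Y$ on a prediction $\hat Y$, a sensitive attribute $Z$ and a target $Y$.

**Two frontiers on the information plane.** Xu [17] places a prediction outcome $U$ at the point

$$v(U)=I(U;Z\mid Y),\qquad u(U)=I(U;Y).$$

The randomized predictors in that theory are *revealed*: $U=(N,\hat Y)$ contains the seed $N$. Their frontier is the concave closure of the deterministic frontier [17, Theorem 2.2]. The randomized policies in the experiments of [17] are of another kind. They draw $\hat Y$ from a probability vector, and the coins are not part of the outcome. Xu notes the distinction but does not compare what the two kinds can achieve. We ask:

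> At unchanged utility, how much extra violation does revealing the seed force? How does the answer change if $s$ bits of the seed stay secret?

**Novelty relative to channel simulation.** Making the coins of a *prescribed* channel public can leak logarithmically much extra information about its input [2, 8, 14]. This gives no lower bound for our question. A designer who must reveal the seed can switch to a different predictor, and only information about $Z$ given $Y$ is penalized. We construct distributions on which no such switch helps.

### 1.1 Related Works

**Randomization in fair classification.** Randomized classifiers can satisfy fairness constraints where useful deterministic ones cannot [1, 7, 15]. When inputs have small atoms, randomization can be approximately removed by hashing [3, 16], and for atomless inputs it can be removed by classical purification [5]. These works do not determine the worst-case distance between the two information frontiers.

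**Information-theoretic frontiers.** Optimization over unrevealed channels under a constraint on $I(U;Z\mid Y)$ appears in the redundancy bottleneck of Kolchinsky [11] and in the equalized-odds designs of Zamani, Özgür and Skoglund [18]. Functional representations have also been used to design representations with demographic parity [19].

**Public and private coins.** The strong functional representation lemma of Li and El Gamal [14], following [2, 8], realizes a channel of mutual information $I$ with public coins and excess information $\log(I+1)+O(1)$. Hill et al. [9] characterize the cost for each channel within a constant. Li [12] determines the optimal worst-case constant and proves the bound $\log(I+4)+0.24$. These results concern $s=0$, and they imply our upper bound in that case with a better constant. Limited local randomness has been studied at the level of asymptotic rates [4], which does not resolve logarithmic terms.

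### 1.2 Contributions

- **The worst-case price.** We determine it to first order, uniformly in the number of labels, groups and secret bits (Theorem 2.2).
- **An exact staircase.** When the secret length is proportional to $\log K$, we find the limiting price away from its jump points (Theorem 2.3).
- **Collapse of the revealed frontier.** The frontier of [17] can be nearly as low as concavity permits on a distribution where secret randomization removes almost the whole trade-off (Theorem 2.4).
- **A sampler with a short secret.** We show that $s$ secret bits reduce the excess information of a functional representation to $\log(1+I/(s+1))+O(1)$ (Theorem 3.1).

## 2 Methods: Frontiers with a Partly Secret Seed

Section 2.1 states the worst-case price. Section 2.2 explains the lower bounds, and Section 2.3 gives conditions under which revealing the seed is harmless.

**Setting and notation.** Logarithms are in base 2, and $h$ is the binary entropy. The input $X$ takes values in a Polish space. The target and the prediction take values in a set $\mathcal Y$ of size $K\ge2$, and labels of probability zero are allowed. The attribute $Z$ takes at most $m\ge2$ values; $m=\infty$ permits any Polish space.

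For an integer $s\ge0$, an **$s$-bit predictor** is

$$U=(N,\hat Y),\qquad \hat Y=f(X,Z,N,S).$$

Here $f$ is measurable, the revealed seed $N$ takes values in a Polish space, and the secret $S$ is uniform on $\{0,\dots,2^s-1\}$. The variables $N$, $S$ and $(X,Y,Z)$ are independent. For $s=\infty$, we take $S$ uniform on $[0,1]$. Thus $s=0$ gives the revealed predictors of [17], while $s=\infty$ includes every randomized policy.

As in [17], let $U_s^\star(v)$ be the largest utility at violation at most $v$ in the closure of the attainable set. The least violation needed for utility $u$ is

$$V_s(u)=\inf\{v(U): U\text{ is an }s\text{-bit predictor},\ u(U)\ge u\}.$$

The **price of revealing all but $s$ bits** is

$$\Delta(K,m,s)=\sup\,\bigl(V_s(u)-V_\infty(u)\bigr),$$

where the supremum runs over all laws of $(X,Y,Z)$ and all $u$ with $V_\infty(u)<\infty$.

### 2.1 The Worst-Case Price

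The frontiers already differ in the binary case.

**Example 2.1.** Let $Y$ and $Z$ be independent fair bits. In group 0 let $X=Y$, and in group 1 let $X$ be $Y$ flipped with probability $1/4$. Two secret bits can add the same noise in group 0, giving $v=0$ and $u=1-h(1/4)\approx0.19$.

A deterministic prediction is a function of $Y$ in group 0. If it is separated, it is the same function of $Y$ in group 1, which forces it to be constant. There are finitely many deterministic predictors, so $U_0^\star(0)=0$ by [17, Theorem 2.2].

Our first theorem says how large such a gap can become.

**Theorem 2.2 (Price of revealing the seed).** *Let*

$$R=\min\Bigl\{m,\ \Bigl\lceil\frac{\log K}{s+1}\Bigr\rceil\Bigr\}.$$

*There is an absolute constant $C$ such that, whenever $R\ge2$,*

$$\log R-2\log\log R-C\ \le\ \Delta(K,m,s)\ \le\ \log R+6 .$$

*In particular, $\Delta(K,\infty,0)\sim\log\log K$.*

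The proof is in Appendix A.3. For long secrets, the error terms disappear.

**Theorem 2.3 (Exact staircase).** *Fix $m\in\{2,3,\dots,\infty\}$ and $\sigma>0$. Let $K\to\infty$ with $s/\log K\to\sigma$. Then*

$$\log\min\{m,\lceil1/\sigma\rceil\}\le\liminf\Delta(K,m,s)\le\limsup\Delta(K,m,s)\le\log\min\{m,\lfloor1/\sigma\rfloor+1\}.$$

*Hence, if $1/\sigma$ is not an integer,*

$$\Delta(K,m,s)\longrightarrow\log\min\{m,\lceil1/\sigma\rceil\}.$$

The proof is in Appendix A.4. With enough groups, the limits are:

| Secret length $\sigma$ | $(1,\infty)$ | $(1/2,1)$ | $(1/3,1/2)$ | $(1/4,1/3)$ |
|---|---|---|---|---|
| Price in bits | $0$ | $1$ | $\log3$ | $2$ |

With two groups, a secret of $0.99\log K$ bits can still force essentially full disclosure of group membership. A secret of $1.01\log K$ bits makes the price vanish.

### 2.2 Collapse of the Revealed Frontier

The gap can extend along the whole frontier.

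**Theorem 2.4 (Collapse to a chord).** *Let $n\ge1$, $r\ge2$ and $s\ge0$ be integers. Put $c=s+5+3\lceil\log n\rceil$, and suppose that $u_0:=n-(r-1)c\ge0$. There is a finite distribution, with $Y$ uniform on $2^n$ labels and $Z$ uniform on $r$ groups independently of $Y$, such that:*

1. *An $\infty$-bit predictor attains $(v,u)=(0,u_0)$.*
2. *For every $v\in[0,\log r]$,*

$$u_0\,\frac{v}{\log r}\ \le\ U_0^\star(v)\ \le\ U_s^\star(v)\ \le\ n\,\frac v{\log r}+7\sqrt n .$$

*The last inequality remains true for predictions in any finite alphabet.*

The proof is in Appendix A.2. If $r(s+\log n)=o(n)$, a secret seed gives perfect separation with utility $(1-o(1))H(Y)$. With a revealed seed, obtaining a fraction $\theta$ of $H(Y)$ requires leaking a fraction $\theta-o(1)$ of $H(Z)$. Base rates are equal across groups, so they play no part in this conflict.

Both lower-bound constructions have the same form. A **ladder** is a Markov chain of finite random variables

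$$Y=X_0\to X_1\to\dots\to X_{r-1},\qquad r\ge2,$$

with $Y$ uniform on $2^n$ labels. Let $Z$ be uniform on $\{0,\dots,r-1\}$ and independent of the chain, and set $X=X_Z$. If $X_{r-1}$ takes at most $K$ values, an $\infty$-bit predictor can run the chain to its end and encode the result as a label. This attains

$$v=0,\qquad u=I(X_{r-1};Y).\tag{1}$$

Let $d_j=\max_y|\operatorname{supp}(X_j\mid Y=y)|$. We call the ladder **$(s,\rho,\eta)$-rigid** if, for every $j\ge1$,

$$P(Y\in B_A)\le\eta$$

whenever $A$ is finite-valued, $Y\to X_j\to A$ is a Markov chain, and the sets $B_a\subseteq\operatorname{supp}Y$ satisfy both of the following:

- $P(Y\in B_a)\le\rho$ for every $a$;
- each label lies in at most $2^s(d_0+\dots+d_{j-1})$ of the sets.

Given the label and the revealed seed, the groups below $j$ can produce at most $2^s(d_0+\dots+d_{j-1})$ different outputs. Rigidity says that an informative output of group $j$ is rarely one of them. Informative outputs therefore identify the group.

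**Lemma 2.5 (Utility forces disclosure).** *On an $(s,\rho,\eta)$-rigid ladder with $0<\rho\le1$ and $\eta\le1/2$, every $s$-bit predictor with a finite prediction alphabet satisfies*

$$\frac un\le\frac v{\log r}+3\sqrt\eta+\frac{\log(r/\rho)}n .$$

The proof is in Appendix A.1.

### 2.3 When Is Revealing Free?

Randomness in the features can take the place of secret bits.

**Proposition 2.6 (Sufficient conditions).**

1. *For a measurable $\phi:\mathcal X\to\mathbb N$, let $\alpha=\mathbb E\max_kP(\phi(X)=k\mid Y,Z)$. Then*

$$V_s(u)\le V_\infty(u)+\log(1+\alpha K2^{-s}).$$

*In particular, $\Delta(K,m,s)\le\log(1+K2^{-s})$. If $X$ is conditionally atomless given $(Y,Z)$, then $V_0=V_\infty$.*

2. *Suppose that $Z$ is finite, $X\perp Z\mid Y$ and $P_Y\otimes P_Z\ll P_{Y,Z}$. Then the supremum of utility over exactly separated $s$-bit predictors does not depend on $s$.*

The proof is in Appendix A.5. Part 1 is an information-plane form of the hashing and purification arguments in [3, 5, 10]. It justifies comparing sampled policies with the revealed frontier when $\alpha K$ is small. Part 2 uses Xu's freezing argument and shows that the endpoint in [17, Theorem 2.8] is unaffected by secrecy.

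## 3 Sampling with a Short Secret

Let $T$ take values in a Polish space, and let $Q(a\mid t)$ be a channel with $K$ outputs. An **$s$-bit representation** of $Q$ is a variable $\hat Y=f(T,N,S)$ with conditional law $Q(\cdot\mid T)$, where $T,N,S$ are independent and $S$ consists of $s$ fair bits. Its **leakage** is $I(N;T\mid\hat Y)$. For $s=0$, this equals the excess information $H(\hat Y\mid N)-I(T;\hat Y)$ studied in [14].

### 3.1 Public Shortlists and a Secret Choice

Our sampler publishes random shortlists of outputs at a few geometrically spaced densities. It then uses the secret to choose among the shortlisted outputs. Given the output, the seed reveals little more than which density was used.

Fix $b>1$ and $\gamma\in(0,1]$, and put $r=\lceil\log K/\log b\rceil$. Define the level of output $a$ at input $t$ by

$$\kappa(t,a)=\max\bigl\{k\in\{0,\dots,r-1\}:\ k=0\ \text{ or }\ Q(a\mid t)\le\gamma b^{-k}\bigr\}.$$

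Let $P_0$ be the law of a tuple $G=(G_0,\dots,G_{r-1})$ of random sets in which each output joins $G_k$ with probability $b^{-k}$, all independently. Put

$$\omega_t(a,g)=Q(a\mid t)\,b^{\kappa(t,a)}\,\mathbf 1\{a\in g_{\kappa(t,a)}\},\qquad W_t(g)=\sum_a\omega_t(a,g).$$

For a probability vector $p$, split $[0,1)$ into consecutive half-open intervals of lengths $p_a$. Let $F_p^{-1}(x)$ be the output whose interval contains $x$.

> **Algorithm 1: Sampling with $s$ secret bits**
>
> **Revealed seed:** independent tuples $G^{(1)},G^{(2)},\ldots\sim P_0$, the arrival times $\tau_1<\tau_2<\cdots$ of an independent rate-one Poisson process, and an independent $\Theta\sim\mathrm{Unif}[0,1)$.
>
> **Input:** $t$ and the secret $S$.
>
> 1. Set $J=\arg\min_i\tau_i/W_t(G^{(i)})$, with $\tau_i/0=\infty$, and set $G=G^{(J)}$.
> 2. Set $p_a=\omega_t(a,G)/W_t(G)$.
> 3. Return $\hat Y=F_p^{-1}\bigl((S+\Theta)/2^s\bigr)$.

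Step 1 is the Poisson functional representation of [14], applied to the shortlists.

### 3.2 Leakage and Separation Guarantees

Let $\psi(\mu)=(1+\mu)\log(1+\mu)-\mu\log\mu$. This is the largest entropy of a nonnegative integer variable with mean at most $\mu$.

**Theorem 3.1 (Functional representation with a short secret).** *Algorithm 1 is an $s$-bit representation of $Q$, and*

$$I(N;T\mid\hat Y)\le\log\Bigl\lceil\frac{\log K}{\log b}\Bigr\rceil+\psi\bigl(\sqrt{\gamma+\gamma^2}\bigr)+\log\Bigl(1+\frac{3b}{\gamma2^s}\Bigr).\tag{2}$$

*With $b=2^{s+1}$ and $\gamma=1$, it also satisfies*

$$I(N;T\mid\hat Y)\le\log\Bigl(1+\frac{I(T;\hat Y)}{s+1}\Bigr)+10.\tag{3}$$

The proof is in Appendix B.1. The next lemma turns a leakage bound into a bound on violation.

**Lemma 3.2 (From leakage to violation).** *Let $U=(N_0,\hat Y)$ be an $\infty$-bit predictor, and put $T=(X,Z,N_0)$. Realize the channel $T\to\hat Y$ by an $s$-bit representation with fresh randomness $(N,S)$. Then $U'=(N_0,N,\hat Y)$ is an $s$-bit predictor with $u(U')\ge u(U)$ and*

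$$v(U')\le v(U)+I(N;Y,Z\mid N_0,\hat Y)\le v(U)+I(N;T\mid\hat Y).$$

The proof is in Appendix B.2. Together with Theorem 2.2, it shows that the coefficient of the logarithm in (3) cannot be lowered.

## 4 Conclusion

The attainable separation-utility trade-off depends on who sees the seed. Revealing it can cost about $\log\log K$ bits of violation, or essentially all information about a fixed number of groups. To first order, $\log K$ secret bits are necessary and sufficient to remove this cost in the worst case. These are population-level results, and the lower bounds become sharp only for large label sets.

**Open challenges.** We have not closed the $O(\log\log R)$ gap in Theorem 2.2, or determined the behavior at the jumps of the staircase. It would also be useful to know how much secret randomness is needed when one secret is reused across many decisions.

## A Appendix to Section 2

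The upper bounds below use Section 3, whose proofs in Appendix B do not depend on this appendix. The idea of forcing a logarithmic leak by mixing many scales comes from the fixed-channel lower bounds in [2, 8, 14].

### A.1 Proof of Lemma 2.5

Since $N$ is independent of the data, $u=I(\hat Y;Y\mid N)$ and $v=I(\hat Y;Z\mid Y,N)$. The claimed inequality is affine in $(u,v)$, so we may fix the value of $N$. Write

$$P_j(a\mid y)=P(\hat Y=a\mid Y=y,Z=j),\qquad\mu_j(a)=\mathbb E\,P_j(a\mid Y).$$

*Step 1 (Informative outputs).* Define

$$B_a=\{y:\ P_j(a\mid y)>(r/\rho)\,\mu_j(a)\text{ for some }j\}.$$

Markov's inequality and a union bound give $P(Y\in B_a)\le\rho$. Let $E=\{Y\in B_{\hat Y}\}$ and $\theta=P(E)$.

The ratio $P_Z(\hat Y\mid Y)/\mu_Z(\hat Y)$ is at most $2^n$ always, and at most $r/\rho$ outside $E$. Since $Y\perp Z$,

$$u\le I(\hat Y;Y\mid Z)\le\log(r/\rho)+n\theta.\tag{4}$$

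*Step 2 (Decoding the group).* Let $\hat Z$ be the least $j$ with $P_j(\hat Y\mid Y)>0$. Then $\hat Z\le Z$ almost surely. Fix $j\ge1$ and put

$$B_a'=B_a\cap\{y:\ P_i(a\mid y)>0\text{ for some }i<j\}.$$

The law $P_i(\cdot\mid y)$ has at most $2^sd_i$ atoms. Each $y$ therefore lies in at most $2^s\sum_{i<j}d_i$ of the sets $B'_a$. Given $Z=j$, the event $E\cap\{\hat Z\ne Z\}$ equals $\{Y\in B'_{\hat Y}\}$, and $Y\to X_j\to\hat Y$ is a Markov chain. Applying rigidity for each $j$ gives

$$P(E,\ \hat Z\ne Z)\le\eta.$$

*Step 3 (Violation).* Let $\zeta$ be the indicator of this event. Both $E$ and $\hat Z$ are determined by $(Y,\hat Y)$. On $E\cap\{\zeta=0\}$, which has probability at least $\theta-\eta$, we have $Z=\hat Z$. Hence

$$H(Z\mid Y,\hat Y)\le H(\zeta)+H(Z\mid Y,\hat Y,\zeta)\le h(\eta)+(1-\theta+\eta)\log r.$$

Now $v=\log r-H(Z\mid Y,\hat Y)$, $\log r\ge1$ and $h(\eta)\le2\sqrt\eta$. It follows that $\theta\le v/\log r+3\sqrt\eta$. Substituting into (4) proves the lemma. ∎

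### A.2 Proof of Theorem 2.4

Let $D=2^{c-4}$, so that $D\ge2^{s+1}n^3$. The hypothesis implies $n\ge5$ and $r\le n$.

*Step 1 (A tree of subspaces).* We construct a nested version of a subspace design [6]. Index the nodes of a $D$-ary tree of depth $r-1$ by words $w$ over $[D]=\{1,\dots,D\}$. Set $\Lambda_\emptyset=\mathbb F_2^n$. Given $\Lambda_w$, choose its children $\Lambda_{wi}$ independently and uniformly among its subspaces of codimension $c$.

Fix $\chi\ne0$. If $\chi\in\Lambda_w$ and $\dim\Lambda_w=d$, then $\chi\in\Lambda_{wi}$ with probability

$$\frac{2^{d-c}-1}{2^d-1}\le2^{-c}.$$

The nodes whose subspaces contain $\chi$ form a rooted subtree. If it has at least $n$ non-root nodes, it contains a rooted subtree with exactly $n$ edges.

Listing the child indicators of the nodes in breadth-first order shows that there are at most $\binom{D(n+1)}n\le(2eD)^n$ rooted subtrees with $n$ edges. All subspaces of a given one contain $\chi$ with probability at most $(16D)^{-n}$. A union bound over $\chi$ and the subtrees gives total probability at most $(e/4)^n<1$. We may therefore fix the subspaces so that

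$$\text{every }\chi\ne0\text{ lies in }\Lambda_w\text{ for fewer than }n\text{ non-root nodes }w.\tag{5}$$

*Step 2 (The ladder).* Let $Y$ be uniform on $\mathbb F_2^n$. Let $w_1,w_2,\dots$ be uniform on $[D]$, independent of each other and of $Y$. With $w=w_1\cdots w_j$, define

$$X_j=\bigl(w,\ (\langle\chi,Y\rangle)_{\chi\in\Lambda_w}\bigr).$$

We obtain $X_{j+1}$ from $X_j$ by appending a fresh symbol and restricting a linear functional, so this is a ladder. It has $d_j=D^j$ and $I(X_j;Y)=n-jc$. The variable $X_j$ takes $D^j2^{n-jc}\le2^n$ values. Part 1 follows from (1).

*Step 3 (A variance bound).* Fix $j\ge1$ and a finite-valued $A$ with $Y\to X_j\to A$. Put

$$g_{w,a}(y)=P(A=a\mid w,Y=y),\qquad p_a(y)=\mathbb E_w\,g_{w,a}(y).$$

Use Fourier coefficients $\widehat g(\chi)=\mathbb E[g(Y)(-1)^{\langle\chi,Y\rangle}]$. The function $g_{w,a}$ depends only on $(\langle\chi,y\rangle)_{\chi\in\Lambda_w}$, so its Fourier transform is supported on $\Lambda_w$. For $\chi\ne0$, Cauchy–Schwarz and (5) give

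$$\widehat p_a(\chi)^2\le P_w(\chi\in\Lambda_w)\,\mathbb E_w\,\widehat g_{w,a}(\chi)^2\le nD^{-j}\,\mathbb E_w\,\widehat g_{w,a}(\chi)^2.$$

Sum over $\chi\ne0$ and over $a$. Parseval's identity and $\sum_ag_{w,a}(y)^2\le1$ yield

$$\sum_a\operatorname{Var}p_a(Y)\le nD^{-j}.\tag{6}$$

*Step 4 (Rigidity).* Take sets $B_a$ as in the definition of rigidity, with $\rho=1/n$. Each label lies in at most $2^{s+1}D^{j-1}$ of them, so $\sum_aP(Y\in B_a)\le2^{s+1}D^{j-1}$. Write $\mu_a=\mathbb E\,p_a(Y)$. By Cauchy–Schwarz and (6),

$$\begin{aligned}
P(Y\in B_A)&=\sum_a\mu_aP(Y\in B_a)+\sum_a\mathbb E\bigl[\mathbf 1_{B_a}(Y)(p_a(Y)-\mu_a)\bigr]\\
&\le\frac1n+\sqrt{2^{s+1}D^{j-1}\cdot nD^{-j}}\ \le\ \frac2n .
\end{aligned}$$

The ladder is thus $(s,1/n,2/n)$-rigid.

*Step 5 (The frontier).* Apply Lemma 2.5, using $r\le n$ and $\log n\le1.1\sqrt n$:

$$u\le n\frac v{\log r}+3\sqrt{2n}+2\log n\le n\frac v{\log r}+7\sqrt n.\tag{7}$$

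This inequality passes to the closure of the attainable set.

For the lower bound on $U_0^\star$, reveal the secret of the predictor in Part 1. Its utility is then at least $u_0$, and its violation is at most $\log r$. Mix it with a constant predictor using a revealed coin of bias $v/\log r$. Finally, $U_0^\star\le U_s^\star$ because a predictor may ignore its secret. ∎

### A.3 Proof of Theorem 2.2

*Upper bound.* Apply (2) with $b=2^{s+1}$ and $\gamma=1$. Since $\psi(\sqrt2)+\log7<5.2$, Lemma 3.2 gives

$$\Delta(K,m,s)\le\log\Bigl\lceil\frac{\log K}{s+1}\Bigr\rceil+6.$$

Like every predictor, the one supplied by that lemma has $v\le\log m$. Thus $\Delta(K,m,s)\le\log m$ as well.

*Lower bound.* Since $\Delta\ge0$, we may assume that $R$ is large and absorb the remaining cases into $C$. Put $n=\lfloor\log K\rfloor$ and $r=\lfloor R/(\log R)^2\rfloor$, so that $2\le r\le m$.

The definition of $R$ gives $R(s+1)\le4n$. As $x/\log x$ increases for $x\ge e$, we also have $R\log n/n\le4\log R$. The constant $c$ of Theorem 2.4 is at most $8(s+1)+3\log n$. Therefore

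$$\frac{rc}n\le\frac{32+12\log R}{(\log R)^2}\le\frac{44}{\log R}\le1.$$

Use the distribution of Theorem 2.4, adding unused labels if $K>2^n$. Then $V_\infty(u_0)=0$, while (7) and $R\le4n$ give

$$V_s(u_0)\ge\Bigl(1-\frac{44}{\log R}-\frac{14}{\sqrt R}\Bigr)\log r\ge\log R-2\log\log R-C.\qquad∎$$

### A.4 Proof of Theorem 2.3

*Upper bound.* In (2), take $\gamma=1/s$ and $b=2^s/s^2$. The last two terms tend to zero. Moreover, $\log K/\log b\to1/\sigma$, so its ceiling is eventually at most $\lfloor1/\sigma\rfloor+1$. Lemma 3.2 and $\Delta\le\log m$ give the bound.

*Lower bound.* Let $r=\min\{m,\lceil1/\sigma\rceil\}$. We may assume $r\ge2$, and we have $(r-1)\sigma<1$. Set

$$n=\lfloor\sqrt{\log K}\rfloor,\qquad M=2^n,\qquad D=\bigl\lfloor(K/M)^{1/(r-1)}\bigr\rfloor,\qquad\delta=1/n.$$

Let $t$ be the least integer exceeding $2n^2\ln(2DM)$. Then $t=O(n^4)$.

*Step 1 (A family of samplers).* We use the standard probabilistic construction of averaging samplers; compare [20]. Choose $c_{ik}\in\mathbb Z_M$ independently and uniformly, for $i\in[D]$ and $k\in[t]$.

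Let $B\subseteq\mathbb Z_M$ have density at most $\delta/2$. Call $i$ *exceptional for $B$* if some $x\in\mathbb Z_M$ satisfies

$$\#\{k:x-c_{ik}\in B\}>\delta t.$$

By Hoeffding's inequality, this has probability at most $Me^{-t\delta^2/2}<1/(2D)$, independently for each $i$. The probability that at least $M$ indices are exceptional is less than $D^M(2D)^{-M}=2^{-M}$. There are at most $2^M$ sets $B$. We may therefore fix the $c_{ik}$ so that every such set has fewer than $M$ exceptional indices.

*Step 2 (The ladder).* Let $Y$ be uniform on $\mathbb Z_M$, regarded as a subset of the $K$ labels. Let $(w_1,k_1),(w_2,k_2),\dots$ be uniform on $[D]\times[t]$, independent of each other and of $Y$. Define

$$X_j=\bigl(w_1\cdots w_j,\ \ Y+c_{w_1k_1}+\dots+c_{w_jk_j}\bigr).$$

This is a ladder with $d_j\le MD^j$. Its last variable takes at most $MD^{r-1}\le K$ values. Given $X_{r-1}$, at most $t^{r-1}$ labels are possible, so

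$$u_0:=I(X_{r-1};Y)\ge n-(r-1)\log t=(1-o(1))n.\tag{8}$$

*Step 3 (Few words can point to a small set).* Put $\rho=\delta^2/2$, and fix $B$ of density at most $\rho$. For a word $w$ of length $j$, define

$$\varphi_w(x)=P\bigl(Y\in B\mid X_j=(w,x)\bigr),\qquad B^w=\{x:\varphi_w(x)>j\delta\}.$$

Since $Y$ is uniform,

$$\varphi_\emptyset=\mathbf 1_B,\qquad\varphi_{wi}(x)=\frac1t\sum_k\varphi_w(x-c_{ik}).$$

Each $\varphi_w$ thus has mean at most $\rho$. Every $B^w$ has density at most $\delta/2$: for $j=0$ it equals $B$, and for $j\ge1$ we use Markov's inequality.

The recursion also gives

$$\varphi_{wi}(x)\le j\delta+\frac1t\#\{k:x-c_{ik}\in B^w\}.$$

So $B^{wi}$ can be nonempty only if $B^w$ is nonempty and $i$ is exceptional for $B^w$. By induction, at most $M^j$ words of length $j$ have $B^w\ne\emptyset$.

*Step 4 (Rigidity).* Fix $j\ge1$, and take $A$ and $(B_a)$ as in the definition of rigidity. Each label lies in at most $2^{s+1}MD^{j-1}$ sets, so at most $2^{s+1}M^2D^{j-1}$ of the sets are nonempty.

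By Step 3, the probability that the random word $w$ has $B_a^w\ne\emptyset$ for some $a$ is at most $2^{s+1}M^{j+2}/D$. For every other word, $P(Y\in B_a\mid X_j)\le j\delta$ for all $a$. Since $A\perp Y\mid X_j$, we obtain

$$P(Y\in B_A)\le\eta:=r\delta+\frac{2^{s+1}M^{r+1}}D .$$

The logarithm of the last fraction is $\bigl(\sigma-\frac1{r-1}+o(1)\bigr)\log K$, which tends to $-\infty$. Hence $\eta\to0$.

*Step 5 (The price).* By (1), $V_\infty(u_0)=0$. Also $\log(r/\rho)/n\to0$. Lemma 2.5 and (8) now give $V_s(u_0)\ge(1-o(1))\log r$. ∎

### A.5 Proof of Proposition 2.6

*Part 1.* Let $(N_0,\hat Y)$ be an $\infty$-bit predictor, and let $Q$ be its channel from $T=(X,Z,N_0)$. Reveal independent uniform variables $N=(\Theta_k)_{k\in\mathbb N}$, and use the representation

$$\hat Y=F^{-1}_{Q(\cdot\mid T)}\bigl((S+\Theta_{\phi(X)})/2^s\bigr).$$

Condition on $(N_0,Y,Z)$. Let $\pi_k$ be the conditional probability that $\phi(X)=k$; it does not depend on $N_0$. Let $q_{k,a}$ be the conditional mean of $Q(a\mid T)$ on that event. Then

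$$P(\hat Y=a\mid N)=\sum_k\pi_k\,\tilde q_{k,a}(\Theta_k),$$

where $\tilde q_{k,a}(\Theta_k)$ averages the conditional output probabilities over the inputs with $\phi(X)=k$. By (9) below and convexity of the variance, it has mean $q_{k,a}$ and variance at most $2^{-s}q_{k,a}$. Independence of the $\Theta_k$ gives

$$\operatorname{Var}P(\hat Y=a\mid N)\le2^{-s}\bigl(\max_k\pi_k\bigr)P(\hat Y=a).$$

Apply (10) below, and remove the conditioning with Jensen's inequality. As $N$ is independent of $(N_0,Y,Z)$, we get

$$I(N;Y,Z\mid N_0,\hat Y)\le I(N;\hat Y\mid N_0,Y,Z)\le\log(1+\alpha K2^{-s}).$$

Lemma 3.2 proves the inequality. A constant $\phi$ gives $\alpha=1$.

In the atomless case, identify $\mathcal X$ with a Borel subset of $[0,1]$, and let $\phi$ run through finer and finer dyadic partitions. The conditional distribution functions are uniformly continuous, so $\max_k\pi_k\to0$ almost surely. Dominated convergence gives $\alpha\to0$.

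*Part 2.* We follow [17, Lemma 2.7]. Let $U=(N,f(X,Z,N,S))$ be a separated $\infty$-bit predictor, and fix $z_0$ of positive probability. By overlap, $P(y,z_0)>0$ whenever $P(y)>0$. Separation and then $X\perp Z\mid Y$ give

$$\mathcal L(U\mid Y=y)=\mathcal L(U\mid Y=y,Z=z_0)=\mathcal L\bigl((N,f(X,z_0,N,S))\mid Y=y\bigr).$$

The frozen predictor thus has the same utility as $U$. Revealing its secret cannot lower its utility. Its violation stays zero because $(X,N,S)\perp Z\mid Y$. ∎

## B Appendix to Section 3

We use two elementary facts. First, let $\hat Y=F_p^{-1}((S+\Theta)/2^s)$. The argument of $F_p^{-1}$ is uniform on $[0,1)$, so $\hat Y\sim p$. Given $\Theta$, the number of secrets that produce $a$ is $\lfloor2^sp_a\rfloor$ or $\lceil2^sp_a\rceil$. This number has mean $2^sp_a$, so its variance is at most the fractional part of $2^sp_a$. Hence

$$\operatorname{Var}P(\hat Y=a\mid\Theta)\le2^{-s}p_a.\tag{9}$$

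Second, for any $N$ and any finite-valued $\hat Y\sim p$, Jensen's inequality gives

$$I(N;\hat Y)\le\log\mathbb E\sum_{a:p_a>0}\frac{P(\hat Y=a\mid N)^2}{p_a}=\log\Bigl(1+\sum_{a:p_a>0}\frac{\operatorname{Var}P(\hat Y=a\mid N)}{p_a}\Bigr).\tag{10}$$

### B.1 Proof of Theorem 3.1

*Step 1 (Moments of the weights).* Fix $t$. Under $P_0$, the indicators in $W_t$ are independent, and $\mathbb E_0W_t=1$. If $\kappa(t,a)\ge1$, then $Q(a\mid t)b^{\kappa(t,a)}\le\gamma$. Therefore

$$\operatorname{Var}_0W_t=\sum_aQ(a\mid t)^2\bigl(b^{\kappa(t,a)}-1\bigr)\le\gamma.\tag{11}$$

If $\kappa(t,a)<r-1$, maximality gives $b^{-\kappa(t,a)}<bQ(a\mid t)/\gamma$. If $\kappa(t,a)=r-1$, then $b^{-\kappa(t,a)}\le b/K$ because $b^r\ge K$. Hence

$$\sum_ab^{-\kappa(t,a)}\le b/\gamma+b\le2b/\gamma.\tag{12}$$

*Step 2 (The selected shortlists).* This is the usual Poisson calculation [13, 14]. By the mapping theorem, the points $(G^{(i)},\tau_i/W_t(G^{(i)}))$ with positive weight form a Poisson process of intensity $(W_tP_0)\otimes\mathrm{Leb}$. Thus $G\sim W_tP_0$, and $\xi=\tau_J/W_t(G)$ is an independent exponential variable of mean one.

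Given $G=g$ and $\xi$, the other original points form a Poisson process of intensity $P_0\otimes\mathrm{Leb}$ on $\{(g',\tau):\tau>\xi W_t(g')\}$. Exactly $J-1$ of them have $\tau<\xi W_t(g)$. Let $W,W'$ be independent copies of $W_t$ under $P_0$. Then

$$\mathbb E[J-1\mid T=t]=\mathbb E\bigl[W(W-W')_+\bigr]\le\sqrt{\mathbb EW^2\cdot\operatorname{Var}W}\le\sqrt{\gamma+\gamma^2}.$$

Here we used Cauchy–Schwarz, the identity $\mathbb E(W-W')_+^2=\operatorname{Var}W$, and (11). Consequently,

$$H(J)\le\psi\bigl(\sqrt{\gamma+\gamma^2}\bigr).\tag{13}$$

*Step 3 (Exactness).* The algorithm produces the joint law

$$P(G=g,\hat Y=a\mid T=t)=P_0(g)\,\omega_t(a,g)=Q(a\mid t)\,P_0\bigl(G=g\mid a\in G_{\kappa(t,a)}\bigr).\tag{14}$$

So $\hat Y$ has conditional law $Q(\cdot\mid T)$. Writing $\kappa=\kappa(T,\hat Y)$, we also see that $G\perp T\mid(\kappa,\hat Y)$.

*Step 4 (Leakage).* Write $N=(\Pi,\Theta)$, where $\Pi=(G^{(i)},\tau_i)_{i\ge1}$. By the chain rule,

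$$I(N;T\mid\hat Y)\le I(G;T\mid\hat Y)+I(\Pi;T\mid G,\hat Y)+I(\Theta;T\mid\Pi,G,\hat Y).\tag{15}$$

By Step 3, the first term is at most $H(\kappa\mid\hat Y)\le\log r$.

For the second term, use $\hat Y\perp\Pi\mid(T,G)$ and $\Pi\perp T$:

$$I(\Pi;T\mid G,\hat Y)\le I(\Pi;T,\hat Y\mid G)=I(\Pi;T\mid G)\le I(\Pi,G;T)=I(G;T\mid\Pi)\le H(J).$$

The third term is at most $I(\Theta;\hat Y\mid T,\Pi,G)$, since $\Theta$ is independent of $(T,\Pi,G)$. Let $L$ be the number of outputs $a$ with $a\in G_{\kappa(T,a)}$. The vector $p$ in the algorithm is supported on these outputs. By (9), (10) and Jensen's inequality, the third term is at most $\log(1+2^{-s}\,\mathbb EL)$.

By (14), conditioning on $(T,\hat Y)$ forces one output into its shortlist and leaves the other memberships distributed as under $P_0$. So (12) gives

$$\mathbb EL\le1+2b/\gamma\le3b/\gamma.$$

Combining the three bounds with (13) proves (2).

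*Step 5 (The bound in terms of mutual information).* Take $b=2^{s+1}$ and $\gamma=1$. The last two terms of (15) sum to less than $5.2$, so it remains to bound $H(\kappa\mid\hat Y)$.

Let $\bar Q$ be the law of $\hat Y$, let $I=I(T;\hat Y)$, and put

$$\iota=\log\frac{Q(\hat Y\mid T)}{\bar Q(\hat Y)},\qquad\Gamma=\Bigl\lfloor\log_b\frac1{Q(\hat Y\mid T)}\Bigr\rfloor-\Bigl\lfloor\log_b\frac1{\bar Q(\hat Y)}\Bigr\rfloor .$$

Here $\kappa=\min\{r-1,\lfloor\log_b(1/Q(\hat Y\mid T))\rfloor\}$, which is a function of $(\Gamma,\hat Y)$. Also $|\Gamma|\le1+|\iota|/(s+1)$.

The inequality $x\log(1/x)\le(\log e)/e$ bounds the mean of the negative part of $\iota$ by $(\log e)/e$. Thus $\mathbb E|\iota|\le I+1.07$. Describe $\Gamma$ by its sign and magnitude, and use $\psi(\mu)\le\log(1+\mu)+\log e$:

$$H(\kappa\mid\hat Y)\le H(\Gamma)\le1+\log e+\log\Bigl(3.07+\frac I{s+1}\Bigr)\le\log\Bigl(1+\frac I{s+1}\Bigr)+4.1.$$

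Adding $5.2$ proves (3). ∎

### B.2 Proof of Lemma 3.2

The representation preserves the joint law of $(X,Y,Z,N_0,\hat Y)$. Since $U$ is a function of $U'$, we have $u(U')\ge u(U)$. The identity $u+v=I(U;Y,Z)$ from [17, Lemma 2.6] and the chain rule give

$$u(U')+v(U')=u(U)+v(U)+I(N;Y,Z\mid N_0,\hat Y).$$

Both utilities are finite, so the first bound on $v(U')$ follows.

Finally, $(N,\hat Y)\perp Y\mid T$, and hence $N\perp Y\mid(T,\hat Y)$. Therefore

$$I(N;Y,Z\mid N_0,\hat Y)\le I(N;T,Y\mid\hat Y)=I(N;T\mid\hat Y).\qquad∎$$
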